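# When a Spectrum Coexistence Rule Can Enforce Competitive Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Technologies such as LTE-U let a service provider (SP) add a share of an unlicensed band to its licensed spectrum. Wang and Berry showed that a fixed share can raise or lower welfare. We ask what can be achieved when the shares adapt to utilization. The SPs compete in prices, and one convex congestion function applies to all SPs and customers. The sharing rule measures utilization exactly, but it sees no prices, makes no payments, and knows neither the demand nor the congestion function.

Fix a target allocation that gives every SP some unlicensed spectrum. We prove that such a rule can make marginal-cost pricing on this allocation the unique equilibrium of every market if and only if there are at least three SPs and the target leaves idle a positive reserve no smaller than the largest license. Uniqueness then extends to mixed strategies. In particular, three SPs without licenses can be brought arbitrarily close to the social optimum.

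With licenses and polynomial congestion (nonnegative coefficients, bounded degree), an arbitrarily small reserve gives uniqueness in pure strategies once the unlicensed band exceeds an explicit threshold. For linear congestion and $N\ge3$ SPs that all hold licenses, the threshold is sharp for pure equilibria, even against a regulator who knows the market and observes prices. It is about 3.7% of the spectrum for three equal incumbents.

## I. Introduction

A band can be divided into exclusive licenses or left open to all, and each choice distorts prices. Licenses give the SPs market power. In an open band, competition drives the price to zero and the band becomes overcrowded [2]. LTE-U lies between these extremes, since it lets an incumbent occupy part of an unlicensed band for part of the time. Wang and Berry [1] studied one such incumbent with a fixed duty cycle and band fraction. They found that the welfare effect depends on the bandwidths and on the number of entrants, and they left competition among several incumbents open.

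Behind that analysis is a design question: how should the band be shared? The shares need not be fixed. LTE-U itself adapts its duty cycle to measured channel activity [3]. We consider any number of incumbents and entrants, and rules that assign bandwidth from the utilization of each SP, meaning its load per unit of bandwidth. Our results are as follows.

1. We determine exactly when such a rule makes the competitive outcome the unique equilibrium for every demand and every convex congestion function common to the SPs (Theorem IV.1). Three SPs are needed, together with a positive idle reserve that covers the largest license. An explicit *reserve rule* then works, in pure and mixed strategies.
2. With three or more SPs and any positive reserve, the same rule sustains the competitive outcome whenever a fully informed regulator could. If each incumbent's target exceeds its license by a term cubic in the license size, there is no other pure equilibrium (Theorem V.1).
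3. For linear congestion and $N\ge3$ SPs that all hold licenses, we find the threshold amount of unlicensed spectrum above which near-optimal welfare can be guaranteed in pure equilibrium (Theorem VI.1). For equal licenses it is a fraction of about $1/(4N^2)$ of all spectrum.

In [1], bandwidth lost to duty cycling is a defect. Here, idle bandwidth is necessary. When one SP raises its price, the rule lends the reserve to its rivals, who absorb the displaced customers at unchanged congestion. The SP then cannot move the market price.

Several lines of earlier work are related. With fixed capacities, pure price equilibria may fail to exist, and when they exist they can be inefficient [4], [5]. Price takers charge the efficient congestion toll [6], and this outcome is approached as the market grows [7]. Correa et al. [8] obtain efficiency for a fixed set of operators by link-specific price caps, and Harks et al. [9] study a uniform cap. These caps are computed from the demand and the congestion functions. Ma and Misra [10] discipline a provider through a public option, and Zou [11] regulates a monopolist through a capacity floor that may be left partly unused. Teng et al. [12] sustain orthogonal sharing of an unlicensed band by repeated play, with exogenous traffic.

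We borrow two ideas. Comparing a firm with its peers is yardstick competition [13]. Using a third agent to identify a lone deviator, who is then offered a price taker's choices, comes from Nash implementation [14]–[16]. Those mechanisms do not apply directly here, since the SPs' only messages are prices that the rule cannot see, and the loads are chosen by customers.

Section II gives the model and Section III the reserve rule. Sections IV–VI contain the three theorems. Section VII gives numerical examples and Section VIII concludes. The proofs are in the appendices.

## II. System Model

There are $N\ge2$ SPs. SP $i$ holds licensed bandwidth $B_i\ge0$, and is an entrant if $B_i=0$. The unlicensed bandwidth is $W>0$, and the total is $C=W+\sum_iB_i$. As in [1], each SP offers one service at one price $p_i\ge0$.

A *state* $(\mathbf u,\mathbf b)$ specifies utilizations $u_i\ge0$ and bandwidths $b_i\ge B_i$ with $\sum_ib_i\le C$. SP $i$ has load $x_i=u_ib_i$ and revenue $p_ix_i$. The total load is $Q=\sum_ix_i$.

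A *market* is a pair $(P,g)$. The inverse demand $P:[0,\infty)\to[0,\infty)$ is continuous and nonincreasing, with $P(0)>0$. It need not be concave. The congestion cost $g:[0,\infty)\to[0,\infty)$ is continuously differentiable, convex and strictly increasing, with $g(0)=0$. A state is *steady* at prices $\mathbf p$ if it satisfies the Wardrop conditions

$$u_i=g^{-1}\big((\pi-p_i)^+\big)\ \text{ for all } i,\qquad \pi=P(Q).\tag{1}$$

Here $\pi$ is the delivered price. Social welfare is $SW=\int_0^QP(q)\,dq-\sum_ix_ig(u_i)$.

States also describe duty cycles. If SP $i$ has time-varying bandwidth $b_i(t)$, define its equivalent bandwidth by $g(x_i/b_i)=\mathbb E\,g(x_i/b_i(t))$. Then $B_i\le b_i\le\mathbb E\,b_i(t)$ by Jensen's inequality.

A *policy* assigns a nonempty set of steady states to each market and price vector. It may depend on both. A *blind rule* is a policy that selects the steady states lying in one fixed set of states, the same for all markets and prices. Our main example is a feedback law $\mathbf b=\mathbf b(\mathbf u)$.

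A *pure equilibrium* consists of prices and an assigned state such that no SP earns more in any state assigned after a unilateral choice of another, or the same, price [4]. When the assigned state is always unique, mixed equilibria are defined as usual.

A *target* is a vector $\mathbf k$ with $k_i>B_i$ for all $i$ and $K=\sum_ik_i\le C$. Its *reserve* is $R=C-K$. Let $\tau(u)=ug'(u)$ be the marginal congestion toll, which is strictly increasing. Define $u^*>0$, $p^*$ and $\pi^*$ by

$$g(u^*)+\tau(u^*)=P(Ku^*)=\pi^*,\qquad p^*=\tau(u^*).$$

The *competitive outcome* has $b_i=k_i$, $u_i=u^*$ and $p_i=p^*$ for all $i$. A policy *implements* $\mathbf k$ in a market if this outcome is its only pure equilibrium. Since $vg(v)$ is convex,

$$\max_{v\ge0}\ v\,(\pi^*-g(v))=u^*p^*.\tag{2}$$

By Jensen's inequality, the greatest welfare attainable with total bandwidth $K$ is $SW^*(K)=\max_Q\{\int_0^QP-Qg(Q/K)\}$. The competitive outcome attains it. Scaling the optimal load for $C$ by $K/C$ gives

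$$SW^*(K)\ge\tfrac KC\,SW^*(C).\tag{3}$$

## III. The Reserve Rule

In this section $N\ge3$ and $R>0$. Put $\eta=\frac12\min\{R,\min_i(k_i-B_i)\}$. Given $\mathbf u$, let $\ell$ be its second-smallest entry, counted with multiplicity. If $\ell=0$, set $\mathbf b=\mathbf k$. Otherwise let

$$M=\{i:u_i=\ell\},\qquad e=\min\Big\{\eta,\ \sum_ik_i\big(u_i/\ell-1\big)^+\Big\},$$

and assign bandwidth in three steps.

1. Every SP with $u_i>\ell$ gets $b_i=k_i$.
2. At most one SP $j$ has $u_j<\ell$. If there is none, put $s=-e$. Otherwise put $z=1-u_j/\ell$ and
$$b_j=\max\big\{B_j,\ \min\{k_j-e,\ R/z\}\big\},\qquad s=k_j-e-b_j+\min\{zb_j,R\}.$$
3. Every SP in $M$ gets $b_i=k_i+s/|M|$.

In the notation of [1], SP $i$ has duty cycle one and adaptive band fraction $(b_i-B_i)/W$.

Suppose all SPs start at equal utilization. One that cuts its price slightly keeps its bandwidth, and its rivals give up just enough to hold their congestion fixed. One that raises its price slightly also keeps its bandwidth, and its rivals draw on the reserve. After a larger increase, it is pushed back toward its licensed band.

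**Lemma III.1.** *The reserve rule has the following properties.*

*(a) It is feasible, and every $b_i$ is positive. An SP whose utilization is not minimal gets at least $k_i$. An SP with minimal utilization gets at most $k_i$. If $\ell>0$, it gets at least $k_i-e$ when it is tied or when $z\le R/k_i$.*

*(b) The total load is the continuous nondecreasing function*

$$Q(\mathbf u)=A(\mathbf u)-\sum_j\big(B_j(\ell-u_j)-R\ell\big)^+,\quad A(\mathbf u)=\max\Big\{K\ell,\ \sum_ik_i\max\{u_i,\ell\}-\eta\ell\Big\}.\tag{4}$$

*(c) Every market and price vector has exactly one steady state under the rule. Raising one price by $h$ raises $\pi$ by an amount in $[0,h]$. An SP's revenue is continuous in its own price wherever that price differs from all the others.*

The proof is in Appendix A. Near equal utilizations, $Q=K\ell$. When $N\ge3$, no single SP can move $\ell$ away from a common value.

No policy can take away a license. Suppose SP $i$ charges $p$ on bandwidth $B_i$, while its rivals charge $p_0$ and hold all of $C-B_i$. Call the resulting steady state the *opt-out state*, and let $V_i(p_0)$ be the supremum over $p$ of SP $i$'s revenue in it.

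For $d\ge1$, let $\mathcal G_d$ be the class of $g$ with $g'(cu)\le c^{d-1}g'(u)$ for all $c\ge1$ and $u>0$. It includes the polynomials of degree at most $d$ with nonnegative coefficients. For $0\le\lambda<1$ define

$$\varphi_d(\lambda)=\frac{\mu^2}{4(1+\mu)},\quad \mu=\frac{\lambda}{(1-\lambda)^d}.$$

Then $\varphi_d(\lambda)\ge\varphi_1(\lambda)=\lambda^2/(4(1-\lambda))$.

**Lemma III.2.**

*(a) Under any policy, for any $N\ge2$, an SP whose rivals all charge at least $p_0$ earns at least $V_i(p_0)$ in a pure equilibrium.*

*(b) The competitive outcome is an equilibrium of the reserve rule if and only if*

$$V_i(p^*)\le k_iu^*p^*\quad\text{for all } i.\tag{5}$$

*(c) The inequality for SP $i$ holds if $B_i\le R$. It also holds if $g\in\mathcal G_d$ and $k_i\ge B_i(1+\varphi_d(B_i/K))$.*

The proof is in Appendix B. The next lemma is the main step toward uniqueness.

**Lemma III.3.** *Consider a mixed equilibrium of the reserve rule. Let $\underline p$ and $\bar p$ be the lowest and highest prices in the union of the supports.*

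*(a) We have $\underline p\ge p^*$. In a pure equilibrium, also $\underline p\ge\tau(\max_iu_i)$.*

*(b) If $\bar p>p^*$, then $\bar p$ is a best response for some SP $j$ with the following property. When $j$ charges $\bar p$, with positive probability it is alone at the highest price, $u_j>0$, and $zB_j>R$.*

The proof is in Appendix C.

## IV. Competition with Unknown Demand and Congestion

We first require one rule to work in every market.

**Theorem IV.1.** *Let $N\ge2$ and let $\mathbf k$ be a target. Some blind rule implements $\mathbf k$ in every market if and only if*

$$N\ge3,\qquad R>0,\qquad R\ge\max_iB_i.$$

*When these conditions hold, the reserve rule implements $\mathbf k$ in every market and has no other mixed equilibrium.*

The proof is in Appendix D. The last condition resembles the pivotal-supplier test used in electricity markets: the other SPs must be able to replace any one license. The first two conditions apply even without licenses. A rule that uses all the spectrum at the target fails, and so does every rule for a duopoly.

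Combining the theorem with (3) gives the following.

**Corollary IV.1.** *Let $N\ge3$ and $B_i=0$ for all $i$. For any $\varepsilon\in(0,1)$ and any positive market shares, one blind rule has a unique mixed equilibrium in every market. This equilibrium has the prescribed shares, marginal-cost prices, and welfare at least $(1-\varepsilon)SW^*(C)$.*

Thus three SPs sharing a band can avoid both market power and overcrowding, at an arbitrarily small cost in spectrum.

## V. Competition with a Small Reserve

Idling as much spectrum as the largest license is costly. We now allow any positive reserve.

**Theorem V.1.** *Let $N\ge3$ and $R>0$, and suppose that*

$$k_i\ge B_i+\frac{B_i^3}{4K(K-B_i)}\quad\text{for all } i.\tag{6}$$

*In every market, the reserve rule has no pure equilibrium other than the competitive outcome. It implements $\mathbf k$ if and only if the competitive outcome is an equilibrium under some policy.*

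The proof is in Appendix E. Condition (6) involves only bandwidths. Once it holds, knowing the market and observing prices do not help a regulator to implement the target by allocating spectrum. The only remaining obstacle is that an incumbent may prefer to retreat to its license.

## VI. Impact of the Unlicensed Bandwidth

We next ask how large $W$ must be for the reserve to be negligible.

**Theorem VI.1.** *Let $N\ge3$.*

1. *Suppose $W>\sum_iB_i\varphi_d(B_i/C)$. For every $\varepsilon\in(0,1)$ there is a target that the reserve rule implements in every market with $g\in\mathcal G_d$, with welfare at least $(1-\varepsilon)SW^*(C)$.*
2. *Suppose all $B_i>0$ and $W<\sum_iB_i\varphi_1(B_i/C)$. Then there are $\varepsilon_0>0$ and a market with linear demand and congestion in which every pure equilibrium of every policy has welfare at most $(1-\varepsilon_0)SW^*(C)$.*

The proof is in Appendix F. For linear congestion and competition among incumbents, the two parts meet at

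$$W=\sum_i\frac{B_i^3}{4C(C-B_i)}.$$

Part 2 covers all duty-cycle schedules, including those that respond to prices. For $N$ equal licenses and any fixed $d$, the fraction $W/C$ required in part 1 is asymptotic to $1/(4N^2)$.

## VII. Numerical Results

The table gives the threshold fraction $W/C$ for $N$ equal incumbents.

| $N$ | 3 | 4 | 5 | 10 |
|---|---|---|---|---|
| Linear congestion (sharp) | 3.7% | 2.0% | 1.2% | 0.28% |
| $g\in\mathcal G_2$ (sufficient) | 6.2% | 3.0% | 1.7% | 0.34% |

Next take three entrants and $C=1$. For $P(q)=1-q$ and $g(u)=u$, an open band attains 75% of the optimum, while three fixed equal licenses already attain 99.6%. In such a market the reserve rule adds little over licensing.

This changes when congestion is steep. Let $g(u)=u^{400}$. Let $P$ equal 1 up to $q=5/6$, fall linearly to $0.45$ at $q=0.84$, and stay constant afterward. Serving $Q=0.98$ shows that $SW^*(1)>0.899$. An open band has $\pi=0.45$ and attains less than 52% of the optimum.

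Under fixed equal licenses, every load is at most $1/3$. An SP charging $0.99$ has load above $1/6$, because either $\pi=1$ or $Q>5/6$. So no SP charges less than $0.495$ in any mixed equilibrium. Hence $Q<0.84$, and welfare is below 94% of the optimum. With $R=0.01$, the same reserve rule attains at least 99% in both markets.

## VIII. Conclusion

We characterized when a coexistence rule that sees only utilization can enforce competitive prices in every market. For linear congestion and three or more incumbents, we also found how much unlicensed spectrum is needed to approach the social optimum in pure equilibrium.

The results assume identical congestion costs and concern the rest points of the feedback law. The rule relies on exact measurements and is discontinuous at some ties, so the effect of noise remains to be studied. When $R<\max_iB_i$, we have not excluded mixed equilibria with prices above $p^*$. For two SPs we excluded exact implementation only, and the best approximate guarantee is open.

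## Appendix A: Proof of Lemma III.1

(a) The case $\ell=0$ is immediate, so let $\ell>0$. Recall that $e\le\eta<k_i-B_i$ for every $i$. If no SP lies below $\ell$, the SPs in $M$ get $k_i-e/|M|>B_i$, and the total is $K-e$. If $j$ lies below $\ell$, then $0<b_j\le k_j-e$, so $s>0$. The total is then $K-e+\min\{zb_j,R\}\le C$. Finally, $z\le R/k_j$ gives $b_j=k_j-e$.

(b) For $\ell=0$, both sides of (4) equal $\sum_ik_iu_i$. For $\ell>0$, the definition of $e$ gives $A=\sum_ik_i\max\{u_i,\ell\}-e\ell$. If no SP lies below $\ell$, this is the total load. If $j$ does, substitution gives $Q=A-(zb_j-R)^+\ell$. If $b_j>B_j$, then $zB_j\le zb_j\le R$. So in all cases $(zb_j-R)^+=(zB_j-R)^+$. This proves (4), and hence continuity.

Consider the closed region where $u_j$ is smallest and $u_a$ is second smallest. There $Q=\min\{A,\ \Phi+B_ju_j\}$, where

$$A=\max\Big\{Ku_a,\ (k_j-\eta)u_a+\sum_{m\ne j}k_mu_m\Big\},$$

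$$\Phi=A+(R-B_j)u_a=\max\Big\{(C-B_j)u_a,\ (k_j-B_j+R-\eta)u_a+\sum_{m\ne j}k_mu_m\Big\}.\tag{7}$$

All coefficients are nonnegative. Finitely many such polyhedral regions cover the orthant, so $Q$ is nondecreasing.

(c) Let $\mathbf u(\pi)$ be given by (1), and put $F(\pi)=\pi-P(Q(\mathbf u(\pi)))$. This function is continuous and strictly increasing, with $F(0)<0\le F(P(0))$. So it has exactly one root. Raising a price weakly lowers $F$. Raising both that price and $\pi$ by $h$ lowers no utilization, so it raises $F$ by at least $h$. The root therefore rises by an amount in $[0,h]$. In particular, $\mathbf u$ is continuous in $\mathbf p$.

Suppose $p_i$ differs from every other price. If $\ell>0$, the price order fixes which step of the rule applies to each SP, so $b_i$ is continuous in $p_i$. If $\ell=0<u_i$, then $b_i=k_i$ nearby. If $u_i=0$, then $x_i$ is continuous because $b_i$ is bounded. ∎

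## Appendix B: Proof of Lemma III.2

The argument of Appendix A(c) shows that the opt-out state is unique and continuous in the prices.

(a) Let SP $i$ charge $p$. Compare any resulting steady state with the opt-out state, marked by $\circ$. If $\pi\ge\pi^\circ$, then $u_i\ge u_i^\circ$ and $b_i\ge B_i$, so $x_i\ge x_i^\circ$. If $\pi<\pi^\circ$, then $Q>Q^\circ$. The rivals hold at most $C-B_i$, each at a utilization no greater than in the opt-out state. Their total load is therefore no greater, and again $x_i\ge x_i^\circ$. Take the supremum over $p$.

(b) Necessity follows from (a). For sufficiency, let SP $i$ charge $p\ne p^*$ against $p^*$, and let its utilization be $v>0$. Since $N\ge3$, the rivals' common utilization is $\ell$. As $v\ne\ell$, we have $b_i\le k_i$.

If $\pi\le\pi^*$, then (2) bounds the revenue $b_iv(\pi-g(v))$ by $k_iu^*p^*$. If $\pi>\pi^*$, then $\ell>u^*$ and $Q<Ku^*<K\ell\le A$. By (4), this forces $v<\ell$ and $zB_i>R$. Hence $b_i=B_i$ and $Q=(C-B_i)\ell+B_iv$. The delivered price and SP $i$'s load are thus those of the opt-out state, and (5) applies.

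(c) Consider an opt-out state against $p^*$, with own utilization $v>0$ and rival utilization $\ell$. If $\pi\le\pi^*$, the revenue is at most $B_iu^*p^*$ by (2). Otherwise

$$\ell>u^*,\qquad (C-B_i)\ell+B_iv<Ku^*.$$

This is impossible if $B_i\le R$.

In general, put $\lambda=B_i/K$ and $t=1-v/u^*$. The displayed inequalities give $0<t<1$ and $\ell-u^*\le\lambda tu^*/(1-\lambda)$. In particular, $\ell\le u^*/(1-\lambda)$. For $g\in\mathcal G_d$,

$$g(\ell)-g(u^*)\le g'(\ell)(\ell-u^*)\le\mu tp^*,\qquad g(u^*)-g(v)\le tp^*.$$

So SP $i$'s price, $p^*+g(\ell)-g(v)$, is at most $p^*(1+(1+\mu)t)$. Its revenue is at most

$$B_iu^*p^*(1-t)\big(1+(1+\mu)t\big)\le B_iu^*p^*\big(1+\varphi_d(\lambda)\big).\qquad∎$$

## Appendix C: Proof of Lemma III.3

Let $\Pi_i(p)$ be the expected revenue of SP $i$ at price $p$. Primes denote quantities after a price change. All utilizations are at most $g^{-1}(P(0))$, so revenues are bounded.

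**Preliminaries.** The delivered price is always at least its value $\pi_0>0$ at $\mathbf p=\mathbf 0$. Any price in $(0,\pi_0)$ therefore earns positive revenue. So all best responses lie in $(0,P(0))$, and the supports are bounded.

Every point in the union of the supports is a best response for some SP. Indeed, if some SP has an atom there, take that SP. Otherwise each $\Pi_i$ is continuous there, by Lemma III.1(c) and dominated convergence, and the point is a limit of best responses of one SP. This applies in particular to $\underline p$ and $\bar p$.

If all SPs charge $p<P(0)$, their utilization $w(p)>0$ solves $p+g(w)=P(Kw)$. The function $w$ is strictly decreasing, and $w(p^*)=u^*$.

**Proof of (a).** Let $\underline p$ be a best response for SP $i$, and let $i$ charge it. By Lemma III.1(c), $u_i\ge w(\underline p)>0$. Let $n$ be the number of rivals with price strictly above $\underline p$. For fixed rival prices, consider a small raise $h$.

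- If $n\ge2$, then $u_i>\ell$, and $b_i=b_i'=k_i$.
- If $n=0$, then $e'=0$ and $z'$ is small, so $b_i=b_i'=k_i$.
- If $n=1$, then $b_i=k_i+s/(N-1)$ with $s>0$. After the raise, $i$ is the only member of $M$, so $b_i'\to k_i+s$ as $h\downarrow0$. Its revenue jumps up, because $N\ge3$.

By dominated convergence and the optimality of $\underline p$, the case $n=1$ has probability zero.

In a pure equilibrium, a small raise therefore earns at least $k_i(\underline p+h)\,g^{-1}(g(u_i)-h)$, with equality at $h=0$. The derivative of this bound at zero must be nonpositive. This gives $\underline p\ge\tau(u_i)$, and $u_i$ is the largest utilization.

Return to the mixed case and suppose $\underline p<p^*$, so that $w(\underline p)>u^*$. Take $0<h\le\min\{g(w(\underline p))-g(u^*),\ p^*R/K\}$. Then $g(u_i')\ge g(u_i)-h\ge g(u^*)$, and $g(u_m')\le g(u_i')+h$ for all $m$. Since $g'\ge p^*/u^*$ on $[u^*,\infty)$,

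$$u_i'\ge u_i(1-h/p^*),\qquad u_m'\le u_i'(1+h/p^*).$$

If $u_i'$ is minimal, these give $e'\le Kh/p^*$, and $z'\le h/p^*\le R/k_i$ when $i$ is not tied. So Lemma III.1(a) gives $b_i'\ge k_i-Kh/p^*$ in every case.

Let $E_h$ be the event that some rival's price lies in $(\underline p,\underline p+h]$. Its probability tends to zero. Outside $E_h$, almost surely $b_i'=k_i$. With $X=\mathbb E\,x_i=k_i\mathbb E\,u_i>0$, we obtain

$$\Pi_i(\underline p+h)\ge(\underline p+h)(1-h/p^*)X-o(h)=\Pi_i(\underline p)+hX(1-\underline p/p^*)-o(h).$$

This contradicts the optimality of $\underline p$.

**Proof of (b).** Let $\bar p>p^*$ be a best response for SP $j$, and let $j$ charge it. Then $u_j\le w(\bar p)<u^*$. Realizations with $u_j=0$ earn nothing, so a price cut cannot lose revenue on them. Below we consider realizations with $u_j>0$.

Suppose some, but not all, rivals charge $\bar p$. Then $e>0$ and $b_j=k_j-e/|M|<k_j$. After any small cut, $u_j'$ is not minimal, so $b_j'\ge k_j$ and revenue jumps up. In all other cases revenue is continuous from the left. By Fatou's lemma, this partial tie has probability zero.

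Assume that the event in the statement also has probability zero. Take a small $h$ such that no rival has an atom at $\bar p-h$. Let $E_h$ now be the event that some rival's price lies in $(\bar p-h,\bar p)$. Its probability tends to zero. On $E_h$ we have $b_j'\ge k_j\ge b_j$ and $u_j'\ge u_j$, so $x_j'\ge x_j$.

Outside $E_h$, two cases remain almost surely. In each, we evaluate the cut at the old value of $\pi$.

- SP $j$ is alone at the highest price before and after the cut, and $zB_j\le R$. The cut lowers $z$ and leaves $\ell$ and $e$ unchanged. So $b_j'\ge b_j$, and $Q=A$ is unchanged by (4).
- All rivals charge $\bar p$. Then $\ell=w(\bar p)$ and $b_j'=b_j=k_j$. For small $h$, we have $k_j(u_j'-\ell)\le\eta\ell$, so $Q=K\ell$ is unchanged.

In both cases the old $\pi$ still solves (1), so $g(u_j')=g(u_j)+h$. For $h\le g(u^*)-g(w(\bar p))$, we have $u_j'\le u^*$. Hence $u_j'-u_j\ge h/g'(u^*)\ge u_jh/p^*$. With $X=\mathbb E\,x_j>0$,

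$$\Pi_j(\bar p-h)\ge(\bar p-h)(1+h/p^*)X-o(h)=\Pi_j(\bar p)+hX(\bar p/p^*-1)-o(h).$$

This contradicts the optimality of $\bar p$. ∎

## Appendix D: Proof of Theorem IV.1

**Sufficiency.** The competitive outcome is an equilibrium by Lemma III.2(b) and (c). Since $zB_j\le B_j\le R$ always holds, Lemma III.3 gives $p^*\le\underline p\le\bar p\le p^*$ in every mixed equilibrium.

**Necessity.** Suppose a blind rule implements $\mathbf k$ in every market. Call a state *admissible* if it lies in the rule's fixed set. An admissible state is assigned in every market, and at all prices, at which it is steady.

*Step 1: $R\ge B_i$.* Suppose $C-B_i<K$. Choose $\ell>1$ and $v\in(0,1)$ with $Q_0=(C-B_i)\ell+B_iv<K$. Let $g(u)=u+L((u-1)^+)^2$ with $L>0$. Choose a continuous nonincreasing $P$ with $P(Q_0)=1+g(\ell)$ and $P(K)=2$. Then $u^*=p^*=1$. The opt-out state at price $1+g(\ell)-v$ has utilizations $v$ and $\ell$. So $V_i(1)\to\infty$ as $L\to\infty$, contradicting Lemma III.2(a).

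*Step 2: the rule must reward a small price increase.* In the market $g(u)=u$, $P\equiv2$, we have $u^*=p^*=1$. So the state $(\mathbf 1,\mathbf k)$ is admissible.

Consider any admissible state in which SP $i$ has utilization $1-\delta\in(0,2)$ and load $X$, while all others have utilization 1. In this market it is steady when $i$ deviates to price $1+\delta$. Hence

$$(1+\delta)X\le k_i.\tag{8}$$

Now fix $p\in(1/2,1)$ and take the market $g(u)=u^2/2$, $P\equiv p+1/2$. The state $(\mathbf 1,\mathbf k)$ is steady when all SPs charge $p$. It is not competitive, since here $u^*<1$. So some SP $i$ has a profitable deviation.

In the resulting admissible state, the others still have utilization 1. Write $1-\delta$ for the utilization of $i$ and $X>0$ for its load. Its price is $p+\delta-\delta^2/2>0$, which forces $1-\delta<2$. Profitability and (8) give $p+\delta-\delta^2/2>p(1+\delta)$. Therefore

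$$0<\delta<2(1-p).$$

*Step 3: this state has $Q\ge K$.* Suppose not, and choose $q$ with $\max\{Q/K,1-\delta\}<q<1$. Let $g(u)=u+L((u-q)^+)^2$. Choose a continuous nonincreasing $P$ with $P(Q)=q+g(1)$ and $P(Kq)=2q$. Then $u^*=p^*=q$.

The state of Step 2 is steady when $i$ deviates from $p^*$ to $q+g(1)-(1-\delta)$. As $L\to\infty$, this price grows without bound while $X>0$ stays fixed. The deviation is eventually profitable, a contradiction.

*Step 4: $R>0$.* All utilizations in this state are at most 1, and SP $i$ has positive bandwidth with utilization below 1. So $K\le Q<C$.

*Step 5: $N\ge3$.* Suppose $N=2$, and let $m$ be the other SP. By Step 3 and (8), its load satisfies

$$Y\ge k_m+\frac{k_i\delta}{1+\delta}.$$

Take $p>3/4$, so that $\delta<1/2$. In the market $g(u)=u$, $P\equiv2(1-\delta)$, we have $u^*=p^*=1-\delta$. The same state is steady when $m$ deviates to price $1-2\delta$. So $(1-2\delta)Y\le k_m(1-\delta)^2$, which gives

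$$k_i\,\frac{1-2\delta}{1+\delta}\le k_m\delta.$$

As $p\uparrow1$, we have $\delta\to0$, and this fails whichever SP plays the role of $i$. ∎

## Appendix E: Proof of Theorem V.1

By Lemma III.2(a) and (b), the competitive outcome is an equilibrium of the reserve rule exactly when it is an equilibrium of some policy. It remains to exclude other pure equilibria.

By Lemma III.3, any other pure equilibrium has an SP $j$ alone at the highest price, with $u_j>0$ and $zB_j>R$. Thus $b_j=B_j>0$. Let $p_a$ be the second-highest price, and put

$$c=p_j-p_a=g(\ell)-g(u_j),\qquad G=g'(\max_iu_i),\qquad \lambda=B_j/K.$$

Lemma III.3(a) gives $p_a\ge G\ell$. Convexity gives $\ell-u_j\ge c/G$. With $t=c/(G\ell)$, we therefore have

$$0<t<1,\qquad u_j\le(1-t)\ell,\qquad p_j\le(1+t)p_a.\tag{9}$$

Let $j$ lower its price to $p_a$. The delivered price falls by some $\Delta\in[0,c]$. The new utilization of $j$ is $\ell'=u_j+y$, where $g(\ell')-g(u_j)=c-\Delta$. Hence $y\ge(c-\Delta)/G$. Every other utilization stays at least $\ell'>0$, and so falls by at least $\Delta/G$.

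We claim that

$$B_jy\ge(K-B_j)\Delta/G.\tag{10}$$

This is clear if $\Delta=0$. If $\Delta>0$, the total load has increased. By (4) and (7),

$$Q(\mathbf u)=\Phi(\mathbf u)+B_ju_j,\qquad Q(\mathbf u')\le\Phi(\mathbf u')+B_j\ell'.$$

The two linear forms in (7) do not involve $u_j$. Their coefficients are nonnegative and, since $\eta\le R$, sum to at least $K-B_j$. Thus $\Phi$ falls by at least $(K-B_j)\Delta/G$, which proves (10).

Combining (10) with $\Delta/G\ge c/G-y$ gives $y\ge(1-\lambda)t\ell$. By (9),

$$\frac{\ell'}{u_j}\ge1+\frac{(1-\lambda)t}{1-t}=\frac{1-\lambda t}{1-t}.$$

At prices just below $p_a$, SP $j$ does not have minimal utilization, so it gets at least $k_j$. It can therefore earn at least $p_ak_j\ell'$, up to an arbitrarily small error. The ratio of its equilibrium revenue to this amount satisfies

$$\frac{p_jB_ju_j}{p_ak_j\ell'}\le\frac{B_j}{k_j}\cdot\frac{1-t^2}{1-\lambda t}=\frac{B_j}{k_j}\Big(1+\frac{t(\lambda-t)}{1-\lambda t}\Big)<\frac{B_j}{k_j}\Big(1+\frac{\lambda^2}{4(1-\lambda)}\Big)\le1.$$

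The strict inequality uses $t(\lambda-t)\le\lambda^2/4$ and $1-\lambda t>1-\lambda$. The last inequality is (6). So $j$ has a profitable deviation, a contradiction. ∎

## Appendix F: Proof of Theorem VI.1

1\) By continuity, there is $K\in((1-\varepsilon)C,\,C)$ with $K>\max_iB_i$ and

$$\sum_iB_i\big(1+\varphi_d(B_i/K)\big)<K.$$

Choose $k_i>B_i(1+\varphi_d(B_i/K))$ with sum $K$. For $g\in\mathcal G_d$, the competitive outcome is an equilibrium by Lemma III.2. Since $\varphi_d\ge\varphi_1$, condition (6) holds, and Theorem V.1 gives uniqueness. The welfare bound is (3).

2\) Take $g(u)=u$ and $P(q)=(2+\sigma(C-q))^+$. Put $\lambda_i=\sigma B_i/(1+\sigma C)$, which tends to $B_i/C$ as $\sigma\to\infty$. Fix $\sigma$ so large that

$$W<\sum_iB_i\varphi_1(\lambda_i).\tag{11}$$

Suppose the claim fails for this market. Then there is a sequence of pure equilibria, possibly of different policies, whose welfare tends to $SW^*(C)$. The states are bounded, so we may assume that they converge to a state with optimal welfare.

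Every state satisfies $\sum_ib_iu_i^2\ge Q^2/C$. Since all $b_i\ge B_i>0$, equality with $Q>0$ requires equal utilizations and $\sum_ib_i=C$. The function $\int_0^QP-Q^2/C$ has its unique maximum at $Q=C$. So along the sequence $u_i\to1$, $\pi\to2$ and $p_i\to1$ for every $i$. The total revenue tends to $C$.

In the opt-out state against $p_0=1$, a price $p\ge1$ gives SP $i$ the utilization $(2-\lambda_i)-(1-\lambda_i)p$, as long as this is positive. At $p=(2-\lambda_i)/(2(1-\lambda_i))$, its revenue is

$$\frac{B_i(2-\lambda_i)^2}{4(1-\lambda_i)}=B_i\big(1+\varphi_1(\lambda_i)\big).$$

The opt-out state is continuous in $p_0$. Applying Lemma III.2(a), with $p_0$ the lowest rival price, and passing to the limit gives

$$C\ge\sum_iB_i\big(1+\varphi_1(\lambda_i)\big).$$

This contradicts (11). ∎
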